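# Uniqueness of Entropy-Trimmed Means and a Sharp Multivariate Ibragimov Theorem for Gaussian Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a random vector in $R^n$, $n\ge2$, with a bounded density $f$ such that $f^{-1/(n-1)}$ is convex. Every Gaussian smoothing of $f$ is shown to have exactly one critical point. It follows that, for quadratic loss and with trimming measured by relative entropy, the impartial trimmed mean of $X$ is unique at every level. Neither symmetry nor moments are assumed. For densities which are continuous and positive on an open convex set, the convexity condition is necessary and sufficient for this uniqueness to hold conditionally on every convex body in that set. For ordinary trimming by balls it is proved necessary in the same sense. The main tool is a Poincaré inequality with the Gaussian constant for a class of centered measures which need not be log-concave.

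## 1. Introduction

Impartial trimming, introduced by Gordaliza [12], lets a distribution decide which part of itself is to be discarded. Let $P$ be the law of a random vector $X$ in $R^n$ and let $\alpha\in(0,1)$. For quadratic loss the problem is to minimize

$$\frac1{P(B)}\int_B\|x-m\|^2\,dP\qquad\text{over } m\in R^n \text{ and sets } B\text{ with }P(B)\ge1-\alpha. \tag{1.1}$$

The same problem is studied in [12] for general losses $\Phi(\|x-m\|)$ and for the $L_\infty$ criterion. When $P$ has a density, the best sets are balls. On the line, for smooth convex $\Phi$, the solution is unique if the density is differentiable and unimodal [12, Theorem 14].

The limit theory of these procedures assumes uniqueness (see [11]), and in several dimensions uniqueness of robust location functionals is usually derived from symmetry (see [23]). This raises the question of which property of a density on $R^n$ should replace unimodality. We answer it for a smooth form of impartial trimming.

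For a measurable $\tau:R^n\to[0,1]$ with $\int\tau\,dP>0$, put $dP^\tau=\tau\,dP/\int\tau\,dP$. Write $H(Q|P)=\int\log(dQ/dP)\,dQ$. The constraint in (1.1) says precisely that $\tau=I_B$ satisfies $H(P^\tau|P)\le\kappa$, where $\kappa=-\log(1-\alpha)$. We keep this constraint and allow arbitrary $\tau$:

$$\text{minimize }\int\|x-m\|^2\,dP^\tau\qquad\text{over } m\in R^n\text{ and }\tau\text{ with }H(P^\tau|P)\le\kappa. \tag{1.2}$$

If $(\tau,m)$ solves (1.2), we call $m$ an *entropy-trimmed mean* of $X$ at level $\alpha$. (For samples, this constraint is used by Osama, Zachariah, and Stoica [21].)

The best functions in (1.2) are Gaussian bells $\exp(-a\|x-m\|^2/2)$. The problem is therefore tied to the critical points of the convolutions of $P$ with normal densities. The maximizers of these convolutions are the untrimmed $\Phi$-means of $X$ for the bounded losses

$$\Phi_a(t)=1-e^{-at^2/2},\qquad a>0.$$

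Our main result concerns bounded densities $f$ such that

$$f^{-1/(n-1)}\text{ is convex on }R^n. \tag{1.3}$$

The value $+\infty$ is allowed, and for $n=1$ we read (1.3) as its limiting case, unimodality. **Under (1.3), the convolution of $f$ with any nondegenerate normal density has exactly one critical point, and (1.2) has exactly one solution $m$ for each $\alpha$.** The condition covers all log-concave laws, all multivariate Student laws including Cauchy's, and more generally Borell's convex measures [3] with bounded density. It is preserved by conditioning on a convex set.

For $n=1$ the assertion about convolutions is essentially the Gaussian case of Ibragimov's theorem [14]. (See Mizera [20] for uniqueness of location functionals on the line.) For log-concave $f$ it comes from Prékopa's theorem [22], since the convolution is again log-concave. That route stops at log-concavity: for $n\ge2$, Gaussian smoothing can destroy the convexity of level sets, and log-concavity is in a suitable sense the weakest concavity property which it preserves [15, 16].

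We use instead a variance inequality which holds at the critical points. For log-concave $f$ it is due to Brascamp and Lieb [4]. Its proof here uses the moment map of Berman and Berndtsson [2] and the maximum principle which Klartag [17], following Caffarelli [7], applied to that map in the log-concave case. The passage from a Hessian bound to a variance inequality appears in [17] and in Fathi [10]. The new point is that under (1.3) the maximum principle excludes one particular value of the largest eigenvalue of the Hessian, and a deformation turns this exclusion into a bound. (A deformation of this kind is used by Guan and Ma [13] for the Christoffel–Minkowski problem. Condition (1.3) is the Euclidean case of the curvature condition $CD(0,1)$ studied by Wylie [25].)

Section 3 establishes existence for (1.2). Section 4 proves the variance inequality, and Section 5 the uniqueness theorems. Section 6 treats densities which are continuous and positive on an open convex set, with $n\ge2$. There we show that (1.3) is equivalent to uniqueness for all conditional laws on convex bodies. For the original problems of [12] we prove that (1.3) is necessary in the same sense. We do not prove that it is sufficient for them.

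## 2. Notation

The law $P$ always has a density $f$. We write $\mathcal U_n$ for the class of bounded probability densities satisfying (1.3). This class is invariant under invertible affine changes of variables. Inequalities between symmetric matrices are inequalities between quadratic forms, and $\gamma(x)=e^{-\|x\|^2/2}$.

For $m\in R^n$ and $a>0$ put

$$\tau_{m,a}(x)=e^{-a\|x-m\|^2/2},\qquad Z(m,a)=\int\tau_{m,a}\,dP,\qquad P_{m,a}=P^{\tau_{m,a}}.$$

Let $b(m,a)$ and $C(m,a)$ be the mean and covariance matrix of $P_{m,a}$. The function $Z$ is smooth and positive, and $Z(m,a)\to0$ as $\|m\|\to\infty$. Differentiation gives

$$\nabla_m\log Z=a\,(b(m,a)-m),\qquad \nabla_m^2\log Z=a\,(aC(m,a)-I). \tag{2.1}$$

We call $(m,a)$ *balanced* if $b(m,a)=m$, that is, if $m$ is a critical point of $Z(\cdot,a)$.

For fixed $\alpha$, $V(m)$ denotes the infimum over $\tau$ in (1.2), and

$$L(m,a)=-\frac2a\,\big(\kappa+\log Z(m,a)\big).$$

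## 3. Existence of Entropy-Trimmed Means

No condition on the density is needed in this section. The first lemma is a form of the Gibbs variational principle.

**Lemma 1.** *Let $m\in R^n$ and $\alpha\in(0,1)$.*

(a) *There is a unique $a(m)>0$ with $H(P_{m,a(m)}|P)=\kappa$, and it depends smoothly on $m$.*

(b) *$V(m)=\max_{a>0}L(m,a)=L(m,a(m))$. An admissible $\tau$ attains $V(m)$ if and only if $P^\tau=P_{m,a(m)}$.*

*Proof.* Let $K(a)=H(P_{m,a}|P)=a\,\partial_a\log Z-\log Z$. Then

$$K'(a)=\frac a4\operatorname{Var}_{P_{m,a}}\big(\|x-m\|^2\big)>0.$$

Dominated convergence gives $K(a)\to0$ as $a\to0$.

Let $r$ be the distance from $m$ to the support of $P$, and let $S_\eta=\{x:\|x-m\|\le r+\eta\}$. For each $\eta>0$ we have $P_{m,a}(S_\eta)\to1$ as $a\to\infty$, and

$$K(a)\ge P_{m,a}(S_\eta)\log\frac1{P(S_\eta)}-\log2.$$

Since $P(S_\eta)\to0$ as $\eta\to0$, it follows that $K(a)\to\infty$. This and the implicit function theorem prove (a).

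Let $Q=P^\tau$ be admissible, with finite second moment. For every $a>0$,

$$0\le H(Q|P_{m,a})=H(Q|P)+\frac a2\int\|x-m\|^2\,dQ+\log Z(m,a).$$

Hence $\int\|x-m\|^2dQ\ge L(m,a)$. Equality holds exactly when $Q=P_{m,a}$ and $H(Q|P)=\kappa$, which proves (b). ∎

**Theorem 2** (Existence). *If $X$ has a density, it has an entropy-trimmed mean at every level $\alpha\in(0,1)$. A point $m$ is critical for $V$ if and only if $(m,a(m))$ is balanced.*

*Proof.* By Lemma 1, $V$ is smooth and $V(m)\ge L(m,1)\to\infty$ as $\|m\|\to\infty$. So $V$ attains its minimum. Since $\partial_aL(m,a(m))=0$, formula (2.1) gives $\nabla V(m)=2\,(m-b(m,a(m)))$. ∎

Thus, as in [12], a solution is both the center of its trimming function and the mean of the trimmed law.

## 4. A Variance Inequality for Balanced Trimmings

Until Theorem 7 we assume $n\ge2$. Let $B$ be the closed ball of radius $R$ about the origin. We call $U\in C^\infty(R^n)$ a *centered potential* if $\mu=e^{-U}I_B\,dx$ is a probability measure with mean $0$. Convexity of $U$ is not required.

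We use four known results.

(A) [2, Theorem 1.1] For a centered potential $U$ there is a smooth convex $\psi:R^n\to R$, unique up to translation, such that $\nabla\psi$ is a diffeomorphism onto the interior of $B$ and

$$\log\det\nabla^2\psi=U(\nabla\psi)-\psi. \tag{4.1}$$

Moreover $\psi(y)-R\|y\|$ is bounded. Equation (4.1) says that $\nabla\psi$ carries $e^{-\psi}dy$ to $\mu$. We fix the translation by $\int y\,e^{-\psi}dy=0$ and call $\psi$ the *moment function* of $U$.

(B) [17, Proposition 2.1] If such measures $\mu_j$ on $B$ converge weakly to such a measure $\mu$, their moment functions converge pointwise.

(C) [5, 6] Let $v$ be convex and vanish on the boundary of a convex domain lying between two balls of given radii. Suppose $\det\nabla^2v$ lies between two given positive constants. Then at any given distance from the boundary, $v$ satisfies a $C^{1,\delta}$ bound, where $\delta>0$ and the bound depend only on these data and $n$. If a $C^\delta$ bound for $\det\nabla^2v$ is also given, $v$ satisfies a corresponding interior $C^{2,\delta}$ bound.

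(D) [4, Theorem 4.1] If $e^{-\psi}$ is a probability density with $\psi$ smooth and $\nabla^2\psi>0$, then every bounded $C^1$ function $h$ satisfies

$$\operatorname{Var}_{e^{-\psi}}(h)\le\int\nabla h\cdot(\nabla^2\psi)^{-1}\nabla h\;e^{-\psi}dy.$$

Our aim is to bound

$$\Lambda(\psi)=\sup\{e\cdot\nabla^2\psi(y)\,e:\ y\in R^n,\ \|e\|=1\}.$$

**Lemma 3.** *Let $U_j$ and $U$ be centered potentials with $U_j\to U$ in $C^1(B)$. Then their moment functions satisfy $\psi_j\to\psi$ in $C^2$ on compact sets.*

*Proof.* By (B) and convexity, $\psi_j\to\psi$ locally uniformly. Fix a large $c$. Since $\psi$ tends to infinity, for large $j$ the convex sets $\{\psi_j<c\}$ and $\{\psi_j<c-1\}$ lie between two fixed balls. By (4.1), $\det\nabla^2\psi_j$ lies between fixed positive constants on these sets.

The $\psi_j$ are $R$-Lipschitz, so level sets whose heights differ by $1$ are at distance at least $1/R$. Thus (C) gives a uniform $C^{1,\delta}$ bound on $\{\psi_j<c-1\}$. By (4.1) the determinants are then uniformly $C^\delta$ there, and (C) gives a uniform $C^{2,\delta}$ bound on $\{\psi_j<c-2\}$. The Arzelà–Ascoli theorem completes the proof. ∎

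**Lemma 4.** *Let $U$ be a centered potential. Let $S$ be a compact, possibly empty, subset of the interior of $B$ such that $\nabla^2U\ge16I$ on $B\setminus S$. Then either $\Lambda(\psi)\le1/4$, or the supremum $\Lambda(\psi)$ is attained at a point $y$ with $\nabla\psi(y)\in S$.*

*Proof.* We adapt the finite difference argument of [7, 17]. By convexity and (A),

$$y\cdot\nabla\psi(y)\ge\psi(y)-\psi(0)\ge R\|y\|-\text{const}.$$

As $\|\nabla\psi\|\le R$, this implies

$$\nabla\psi(y)-Ry/\|y\|\to0\qquad\text{as }\|y\|\to\infty. \tag{4.2}$$

In particular $\nabla\psi$ is uniformly continuous. Also, for fixed $h>0$, the positive quantity

$$\psi(y+he)+\psi(y-he)-2\psi(y)$$

tends to $0$ as $\|y\|\to\infty$, uniformly over unit vectors $e$. It therefore attains its maximum $D_h$ at some $(y_h,e_h)$. Taylor's formula shows that $D_h/h^2\to\Lambda(\psi)$ in $(0,\infty]$ as $h\to0$.

Put $x_h=\nabla\psi(y_h)$. The first and second order conditions in $y$ give

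$$\nabla\psi(y_h\pm he_h)=x_h\pm v_h,\qquad \nabla^2\psi(y_h+he_h)+\nabla^2\psi(y_h-he_h)\le2\nabla^2\psi(y_h)$$

for some vector $v_h$, and $v_h\to0$ by uniform continuity. Since $\log\det$ is concave and increasing, (4.1) yields the first of the inequalities

$$U(x_h+v_h)+U(x_h-v_h)-2U(x_h)\le D_h\le2h\|v_h\|. \tag{4.3}$$

The second follows from the convexity of $\psi$.

Choose a sequence $h\to0$ along which $x_h\to x_*$ and $e_h\to e$. If $x_*\notin S$, the left side of (4.3) is eventually at least $16\|v_h\|^2$. Then $D_h^2\le4h^2\|v_h\|^2\le h^2D_h/4$, so $\Lambda(\psi)\le1/4$.

If $x_*\in S$, then $y_h\to y_*=(\nabla\psi)^{-1}(x_*)$, and $\Lambda(\psi)=\lim D_h/h^2=e\cdot\nabla^2\psi(y_*)e$. ∎

The next lemma is the source of the exponent in (1.3).

**Lemma 5.** *Let*

$$U(x)=\tfrac12\|x\|^2+(n-1)\log\varphi(x)+\text{const}$$

*be a centered potential, where $\varphi>0$ and $\nabla^2\varphi>0$. If the supremum $\Lambda(\psi)$ is attained, then $\Lambda(\psi)\ne1$.*

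*Proof.* Suppose it equals $1$ and is attained at $y$. Choose orthonormal coordinates in which $\nabla^2\psi(y)$ is diagonal, with positive entries $\lambda_1=1,\lambda_2,\dots,\lambda_n$. Subscripts on functions denote derivatives. Those of $\psi$ are evaluated at $y$, and those of $U$ and $\varphi$ at $x=\nabla\psi(y)$.

Since $\psi_{11}$ has a maximum at $y$,

$$\psi_{11i}=0,\qquad\psi_{11ii}\le0\qquad(i=1,\dots,n). \tag{4.4}$$

Differentiate (4.1) in the first variable. Using $\psi_{111}=0$ and $\lambda_1=1$, we get

$$\sum_{i=2}^n\frac{\psi_{1ii}}{\lambda_i}=U_1-x_1=(n-1)\frac{\varphi_1}\varphi. \tag{4.5}$$

A second differentiation, together with (4.4), gives

$$\sum_i\frac{\psi_{11ii}}{\lambda_i}-\sum_{i,j}\frac{\psi_{1ij}^2}{\lambda_i\lambda_j}=U_{11}-1=(n-1)\frac{\varphi_{11}}\varphi-(n-1)\frac{\varphi_1^2}{\varphi^2}. \tag{4.6}$$

The sum in (4.5) has only $n-1$ terms. Hence, by the Cauchy–Schwarz inequality,

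$$\sum_{i,j}\frac{\psi_{1ij}^2}{\lambda_i\lambda_j}\ge\sum_{i=2}^n\Big(\frac{\psi_{1ii}}{\lambda_i}\Big)^2\ge(n-1)\frac{\varphi_1^2}{\varphi^2}.$$

Substituting in (4.6), we obtain $\sum_i\psi_{11ii}/\lambda_i\ge(n-1)\varphi_{11}/\varphi>0$. This contradicts (4.4). ∎

We now join a measure of the above form to a truncated normal law, keeping the mean at $0$ along the way. This is done by subtracting a linear function from $\varphi$, which does not affect its convexity.

**Proposition 6.** *Let $g$ be a positive, smooth, convex and Lipschitz function on $R^n$, and let $E(x)=\varepsilon e^{8\|x\|^2}$ with $\varepsilon>0$. For every sufficiently large $R$ there is $z\in R^n$ with the following properties. The function $\varphi(x)=g(x)+E(x)-z\cdot x$ is positive on $R^n$. The probability measure $\mu$ proportional to $\varphi^{-(n-1)}\gamma I_B\,dx$ has mean $0$, and*

$$\operatorname{Var}_\mu(u)\le\int\|\nabla u\|^2\,d\mu\qquad\text{for all }u\in C^1(R^n). \tag{4.7}$$

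*Proof.* For $t\in[0,1]$ let

$$\varphi_{t,z}(x)=tg(x)+E(x)-z\cdot x,\qquad D_t=\{z:\varphi_{t,z}>0\text{ on }R^n\}.$$

The minimum of $\varphi_{t,z}$ is continuous in $(t,z)$. So $D_t$ is open and convex and contains $0$. Evaluating at $x=z/\|z\|$ shows that every $z\in D_t$ satisfies $\|z\|\le M=\max_{\|x\|=1}(g+E)$.

*Step 1. Behavior for large $x$.* Uniformly for $t\in[0,1]$ and $\|z\|\le M$, both $\varphi_{t,z}/E-1$ and $\nabla\varphi_{t,z}/E-16x$ tend to $0$ faster than any power of $1/\|x\|$. Also

$$\nabla^2\varphi_{t,z}\ge\nabla^2E=(16I+256\,xx^T)E.$$

It follows that $\nabla^2\log\varphi_{t,z}\ge(16-o(1))I$ as $\|x\|\to\infty$. Thus there is $R_0$ such that, for all these $t$ and $z$,

$$\varphi_{t,z}>0\quad\text{and}\quad I+(n-1)\nabla^2\log\varphi_{t,z}\ge16I\qquad\text{on }\{\|x\|\ge R_0\}. \tag{4.8}$$

Fix any $R>R_0$.

*Step 2. Centering.* On $D_t$ define

$$F_t(z)=\int_Bx\,\varphi_{t,z}^{-(n-1)}\gamma\,dx.$$

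Its Jacobian $(n-1)\int_Bxx^T\varphi_{t,z}^{-n}\gamma\,dx$ is symmetric and positive definite. So $F_t$ is the gradient of a strictly convex function $J_t$.

We claim that $z\cdot F_t(z)\to\infty$ when $z$ tends to a point $z_*\in\partial D_t$. The function $\varphi_{t,z_*}$ is nonnegative and vanishes at some $x_*$. We have $\|x_*\|<R_0$ by (4.8), and $z_*\cdot x_*=tg(x_*)+E(x_*)>0$. Near $x_*$ we have $\varphi_{t,z_*}(x)=O(\|x-x_*\|^2)$. Since $2(n-1)\ge n$,

$$\int_B(z_*\cdot x)^+\varphi_{t,z_*}^{-(n-1)}\gamma\,dx=\infty.$$

Where $z\cdot x<0$ we have $\varphi_{t,z}\ge\varepsilon$, so that region makes a bounded contribution to $z\cdot F_t(z)$. Fatou's lemma proves the claim.

For small $\eta>0$ we therefore have $z\cdot\nabla J_t(z)>0$ on the boundary of $(1-\eta)\bar D_t$. The minimum of $J_t$ on this compact set is then interior, and $F_t$ has a zero $z_t$. The zero is unique by strict convexity and continuous in $t$ by the implicit function theorem. By symmetry $z_0=0$.

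*Step 3. The Hessian bound.* With suitable constants $c_t$, the functions

$$U_t=\tfrac12\|x\|^2+(n-1)\log\varphi_{t,z_t}+c_t$$

are centered potentials, and $t\mapsto U_t$ is continuous into $C^1(B)$. Let $\psi_t$ be their moment functions and put $\Lambda_t=\max\{\Lambda(\psi_t),1/4\}$.

By (4.8) and Lemma 4, $\Lambda_t$ is finite. If it exceeds $1/4$, it is attained at a point $y_t$ with $\|\nabla\psi_t(y_t)\|\le R_0$. Lemma 5 shows that $\Lambda_t\ne1$ for all $t$. Since $\nabla^2U_0\ge16I$ everywhere, Lemma 4 with $S$ empty gives $\Lambda_0=1/4$.

We check that $\Lambda_t$ is continuous at each $t_0$. By (4.2) there is $\rho$ such that $y\cdot\nabla\psi_{t_0}(y)>R_0\|y\|$ for $\|y\|=\rho$. By Lemma 3 the same holds for $\psi_t$ when $t$ is near $t_0$, and convexity extends it to $\|y\|\ge\rho$. So $\|y_t\|<\rho$. Thus, near $t_0$, $\Lambda_t$ is the larger of $1/4$ and the maximum of $e\cdot\nabla^2\psi_t(y)e$ over $\|y\|\le\rho$, $\|e\|=1$. This is continuous in $t$ by Lemma 3.

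The intermediate value theorem now gives $\Lambda_1<1$.

*Step 4. Conclusion.* Take $z=z_1$ and $\psi=\psi_1$. Applying (D) to $h=u\circ\nabla\psi$, we obtain

$$\operatorname{Var}_\mu(u)\le\int\nabla u(\nabla\psi)\cdot\nabla^2\psi\,\nabla u(\nabla\psi)\,e^{-\psi}dy\le\int\|\nabla u\|^2d\mu.\qquad∎$$

**Theorem 7** (Variance inequality). *Let $n\ge1$, let $f\in\mathcal U_n$, and let $(m,a)$ be balanced. Then every $C^1$ function $u$ with bounded gradient satisfies*

$$\operatorname{Var}_{P_{m,a}}(u)\le\frac1a\int\|\nabla u\|^2\,dP_{m,a}. \tag{4.9}$$

*Moreover, $I-aC(m,a)$ is positive definite.*

*Proof.* After a translation and a dilation we may assume $m=0$ and $a=1$. Write $\mu=P_{0,1}$. The hypothesis becomes $\int xf\gamma\,dx=0$.

*Step 1. Inequality* (4.9) *for $n\ge2$.* Let $\varphi=f^{-1/(n-1)}$. Changing $f$ on a null set, we may take $\varphi$ lower semicontinuous. It is bounded below by a positive constant. Its sublevel sets are convex, have finite volume, and at large levels have interior points, so they are bounded. Convexity then gives $\varphi(x)\ge c(1+\|x\|)$ for some $c>0$.

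For integers $j\ge c$, the functions $\inf_y\{\varphi(y)+j\|x-y\|\}$ are convex and $j$-Lipschitz, are at least $c(1+\|x\|)$, and increase to $\varphi$. Convolve the $j$th function with an even mollifier supported in the ball of radius $j^{-2}$. This gives smooth convex Lipschitz functions $g_j\ge c(1+\|x\|)$ which tend pointwise to $\varphi$.

Apply Proposition 6 to $g_j$ and $E_j=j^{-1}e^{8\|x\|^2}$, on a ball $B_j$ of radius at least $j$. We obtain vectors $z_j$ and measures $\mu_j$ satisfying (4.7).

We show that $z_j\to0$. For $\|z\|\le c/2$ we have $g_j+E_j-z\cdot x\ge c$. By dominated convergence,

$$F^{(j)}(z)=\int_{B_j}x\,(g_j+E_j-z\cdot x)^{-(n-1)}\gamma\,dx\ \longrightarrow\ F(z)=\int x\,(\varphi-z\cdot x)^{-(n-1)}\gamma\,dx$$

uniformly for such $z$. Since $F(0)=0$, for $0<\|z\|\le c/2$ we have

$$z\cdot F(z)=\int(z\cdot x)\big[(\varphi-z\cdot x)^{-(n-1)}-\varphi^{-(n-1)}\big]\gamma\,dx>0.$$

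Fix $\eta\in(0,c/2]$. For large $j$, $z\cdot F^{(j)}(z)>0$ on the sphere $\|z\|=\eta$. The radial component of $F^{(j)}$ increases along rays from the origin, and $F^{(j)}(z_j)=0$. Hence $\|z_j\|<\eta$.

The unnormalized densities of the $\mu_j$ therefore converge pointwise to $f\gamma$ and are eventually bounded by $c^{-(n-1)}\gamma$. Passing to the limit in (4.7) proves (4.9).

*Step 2. Inequality* (4.9) *for $n=1$.* Put

$$J(x)=\int_x^\infty tf(t)\gamma(t)\,dt=-\int_{-\infty}^xtf(t)\gamma(t)\,dt.$$

Suppose $x$ lies to the right of a mode. On $(x,\infty)$, $f$ is a mixture, with total weight at most $f(x)$, of indicators of intervals $(x,s)$. Since $\int_x^st\gamma(t)\,dt\le\gamma(x)$, we get $J(x)\le f(x)\gamma(x)$. The second expression for $J$ gives the same bound to the left of the mode.

Now $(u(x)-u(0))^2\le x\int_0^xu'^2$. By Fubini's theorem,

$$\int(u-u(0))^2f\gamma\,dx\le\int u'^2J\,dx\le\int u'^2f\gamma\,dx,$$

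which implies (4.9).

*Step 3. Strictness.* Linear functions in (4.9) give $C(0,1)\le I$. Suppose $\operatorname{Var}_\mu(e\cdot x)=1$ for a unit vector $e$. Apply (4.9) to $e\cdot x+\eta u$ with $u\in C_c^\infty$. Equality holds at $\eta=0$, so the terms linear in $\eta$ agree:

$$\int(e\cdot x)\,u\,d\mu=\int\partial_eu\,d\mu.$$

This says that $\int f\,\partial_e(u\gamma)\,dx=0$ for all such $u$. Thus $\partial_ef=0$ as a distribution, which is impossible for a probability density. ∎

*Remark* 8. Balance cannot be omitted. By (2.1), if $aC(m,a)\le I$ for all $m$, then $Z(\cdot,a)$ is log-concave and so has exponentially decaying tails. This is false for every Student law.

## 5. Uniqueness for Random Vectors

**Theorem 9** (Gaussian smoothing). *Let $f\in\mathcal U_n$. The convolution of $f$ with any nondegenerate normal density has exactly one critical point. This point is its global maximum, the Hessian there is negative definite, and all superlevel sets of the convolution are connected. In particular $X$ has a unique $\Phi_a$-mean for every $a>0$.*

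*Proof.* By affine invariance it suffices to consider $Z=Z(\cdot,a)$. By (2.1) and Theorem 7, every critical point of $Z$ is a nondegenerate local maximum. It is therefore an attracting equilibrium of the flow $\dot m=\nabla Z(m)$, and its basin of attraction is open.

Each forward trajectory stays in a compact superlevel set of $Z$. Since $Z$ increases along it at rate $\|\nabla Z\|^2$, it has a critical limit point, and so converges to that point. The basins thus partition $R^n$ into disjoint open sets. By connectedness there is only one.

Finally, the flow joins each point of a superlevel set to the critical point without leaving that set. ∎

**Theorem 10** (Uniqueness). *Let $f\in\mathcal U_n$ and $\alpha\in(0,1)$.*

(a) *There is a unique entropy-trimmed mean $m_\alpha$ of $X$ at level $\alpha$, and it is the only critical point of $V$.*

(b) *The best function in* (1.2) *is $\tau_{m_\alpha,a(m_\alpha)}$, up to a constant factor and a $P$-null set.*

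(c) *From every starting point, the iteration $m_{k+1}=b(m_k,a(m_k))$ converges to $m_\alpha$.*

*Proof.* Let $m_*$ be a critical point of $V$, and let $a_*=a(m_*)$. By Theorems 2 and 9, $Z(m,a_*)<Z(m_*,a_*)$ for $m\ne m_*$. Lemma 1 gives

$$V(m)\ge L(m,a_*)>L(m_*,a_*)=V(m_*).$$

So every critical point is a strict global minimum. This proves (a), and (b) follows from Lemma 1(b).

For (c), the measure $P_{m_k,a(m_k)}$ is admissible and has mean $m_{k+1}$. Hence

$$V(m_{k+1})\le\int\|x-m_{k+1}\|^2dP_{m_k,a(m_k)}=V(m_k)-\|m_{k+1}-m_k\|^2.$$

The iterates stay in a compact sublevel set of $V$, and $\nabla V(m_k)=2(m_k-m_{k+1})\to0$. By (a), their only limit point is $m_\alpha$. ∎

With $a$ held fixed, the iteration is the Gaussian mean shift algorithm [8].

**Corollary 11.** *Let $f\in\mathcal U_n$ and $a>0$. From every starting point, the iteration $m_{k+1}=b(m_k,a)$ converges to the $\Phi_a$-mean of $X$, eventually at a geometric rate.*

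*Proof.* Jensen's inequality under $P_{m_k,a}$ gives

$$\log Z(m_{k+1},a)-\log Z(m_k,a)\ge\frac a2\|m_{k+1}-m_k\|^2.$$

So the iterates are bounded and all their limit points are critical. They converge by Theorem 9. At the limit, the derivative of $b(\cdot,a)$ is $aC$, whose norm is less than $1$ by Theorem 7. ∎

*Remark* 12. The functions $\Phi_a(\|x-m\|)$ and their first two derivatives are bounded uniformly in $x$ and $m$. For $f\in\mathcal U_n$, Theorem 9 supplies the remaining hypotheses of [24, Theorems 5.7 and 5.23], namely a well separated optimum and a nonsingular Hessian. Thus the $\Phi_a$-means of independent samples are consistent and asymptotically normal throughout this class, without moment assumptions.

*Remark* 13. With the exponent $n-1$, Theorem 9 contains the dimensional Gaussian Brunn–Minkowski inequality. This was conjectured by Gardner and Zvavitch and proved for symmetric convex sets by Eskenazis and Moschidis [9]. (See [19] for centered sets.)

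To see this, let $G$ be the standard normal law on $R^d$. For convex bodies $K_0,K_1$, put $K_t=(1-t)K_0+tK_1$ and $c(t)=\max_yG(K_t-y)$. Let $\ell$ be the affine function which agrees with $c^{1/d}$ at $0$ and $1$. For $N>0$, the function

$$\ell(s/N)^{-d}\,I\{0\le s\le N,\ y\in K_{s/N}\}$$

is a multiple of a member of $\mathcal U_{d+1}$. Let $Z_N$ be its convolution with the standard normal density.

By Theorem 9, the superlevel sets of $t\mapsto\max_yZ_N(Nt,y)$ are intervals. For $0<t<1$, $Z_N(Nt,y)$ tends to $\ell(t)^{-d}G(K_t-y)$ uniformly in $y$ as $N\to\infty$. Hence $c/\ell^d$ is quasi-concave. It is continuous and equals $1$ at both ends, so

$$c(t)^{1/d}\ge(1-t)\,c(0)^{1/d}+t\,c(1)^{1/d}.$$

For origin-symmetric bodies, $c(t)=G(K_t)$ by Anderson's theorem [1], and this is the inequality of [9].

## 6. Necessity of the Convexity Condition

We first recall the criteria of [12] for ordinary trimming. Let $\Phi:R^+\to R^+$ be continuous and strictly increasing with $\Phi(0)=0$. Let $q_m$ be the quantile function of $\|X-m\|$, and put $p=1-\alpha$. By [12, Propositions 3 and 3′], the impartial trimmed $\Phi$-means and the impartial Chebyshev centers are the minimizers of

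$$\frac1p\int_0^p\Phi(q_m(u))\,du\qquad\text{and}\qquad q_m(p), \tag{6.1}$$

respectively.

**Theorem 14** (Characterization). *Let $n\ge2$, and let the density $f$ be continuous and positive on an open convex set $\Omega$. The following are equivalent.*

(a) *$f^{-1/(n-1)}$ is convex on $\Omega$.*

(b) *For every convex body $K\subset\Omega$ and every $a>0$, the law $P(\cdot|K)$ has a unique $\Phi_a$-mean.*

(c) *For every convex body $K\subset\Omega$ and every $\alpha\in(0,1)$, the law $P(\cdot|K)$ has a unique entropy-trimmed mean at level $\alpha$.*

*Moreover, if* (a) *fails, then for each of the criteria* (6.1) *there are a convex body $K\subset\Omega$ and a level $\alpha$ for which $P(\cdot|K)$ has more than one minimizer.*

*Proof.* Under (a), each conditional density belongs to $\mathcal U_n$. So (b) and (c) follow from Theorems 9 and 10.

Suppose that $\varphi=f^{-1/(n-1)}$ is not convex on $\Omega$. We shall use thin truncated cones, like the needles of Lovász and Simonovits [18].

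*Step 1. A family of cones.* By continuity there is a segment in $\Omega$ in whose interior $\varphi$ lies strictly above its chord. Write $x=(t,y)\in R\times R^{n-1}$. After a similarity, which only rescales $a$ and the argument of $\Phi$, the segment is $[0,1]\times\{0\}$.

Let $\varphi_0,\varphi_1$ be the values of $\varphi$ at its ends. For $\lambda\in[1/3,2/3]$ and small $\varepsilon>0$, put

$$\ell_\lambda(t)=(1-\lambda)(1-t)\varphi_0+\lambda t\varphi_1,\qquad K_{\lambda,\varepsilon}=\{(t,y):0\le t\le1,\ \|y\|\le\varepsilon\ell_\lambda(t)\}.$$

Let $w_{\lambda,\varepsilon}$ be the density of the first coordinate under $P(\cdot|K_{\lambda,\varepsilon})$. As $\varepsilon\to0$, it converges uniformly in $(\lambda,t)$ to the density $w_\lambda$ on $[0,1]$ proportional to $(\ell_\lambda(t)/\varphi(t,0))^{n-1}$.

With $\ell(t)=(1-t)\varphi_0+t\varphi_1$, write $\ell_\lambda/\varphi=(\ell_\lambda/\ell)(\ell/\varphi)$. The first factor is a weighted mean of $1-\lambda$ and $\lambda$, equal to $1-\lambda$ at $0$ and to $\lambda$ at $1$. The second factor equals $1$ at the ends and is smaller inside. Thus the maximum $W_\lambda$ of $w_\lambda$ is attained only at endpoints: at $0$ alone if $\lambda<1/2$, and at $1$ alone if $\lambda>1/2$. The numbers $W_\lambda$ are bounded and are at least $1$.

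Call $m=(t,y)\in R^n$ *excluded for $\lambda$* in each of these cases:

- $t=1/2$;
- $\lambda=1/3$ and $t\ge1/2$;
- $\lambda=2/3$ and $t\le1/2$.

By compactness and uniform continuity, there are $\eta,r\in(0,1/4)$ and points $t_\lambda\in\{r,1-r\}$ such that, for all $\lambda$ and all small $\varepsilon$,

$$\begin{aligned}w_{\lambda,\varepsilon}&\ge(1-\eta)W_\lambda&&\text{on }[t_\lambda-r,t_\lambda+r],\\ w_{\lambda,\varepsilon}&\le(1-4\eta)W_\lambda&&\text{on }[t-r,t+r]\text{ whenever }(t,y)\text{ is excluded}.\end{aligned} \tag{6.2}$$

Put

$$m_\lambda=(t_\lambda,0),\qquad A=(1-2\eta)W_\lambda,\qquad A'=(1-3\eta)W_\lambda,\qquad\rho=\varepsilon\max\{\varphi_0,\varphi_1\}.$$

We assume $\rho\le1$. From now on all criteria refer to $P(\cdot|K_{\lambda,\varepsilon})$.

*Step 2. No excluded point is optimal.* The distance between two points is at least the distance between their first coordinates. On $K_{\lambda,\varepsilon}$ we also have $\|(t,y)-m_\lambda\|^2\le(t-t_\lambda)^2+\rho^2$. By (6.2) there is therefore $a_0$, independent of $\lambda$ and $\varepsilon$, such that for $a\ge a_0$ and excluded $m$,

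$$Z(m_\lambda,a)\ge Ae^{-a\rho^2/2}\sqrt{2\pi/a},\qquad Z(m,a)\le A'\sqrt{2\pi/a}. \tag{6.3}$$

For the problem in (b), take $a=a_0$. If $\varepsilon$ is small, (6.3) shows that $m_\lambda$ is strictly better than every excluded point.

For the problem in (c), note that for $D>0$ the function

$$a\longmapsto-\frac2a\Big(\kappa+\log\big(D\sqrt{2\pi/a}\big)\Big)$$

has maximum $e^{-2\kappa}/(2\pi eD^2)$, attained at $a=2\pi eD^2e^{2\kappa}$. Choose $\alpha$ so close to $1$ that $\kappa\ge a_0$ and $2\pi eA'^2e^{2\kappa}\ge a_0$ for all $\lambda$. For $a\le a_0$ we have $Z(m_\lambda,a)\ge e^{-a_0}$, so $L(m_\lambda,a)\le0$. Lemma 1 and (6.3) now give, for excluded $m$,

$$V(m_\lambda)\le\frac{e^{-2\kappa}}{2\pi eA^2}+\rho^2,\qquad V(m)\ge\frac{e^{-2\kappa}}{2\pi eA'^2}.$$

Again $m_\lambda$ is strictly better when $\varepsilon$ is small.

For the criteria (6.1), choose $p\in(0,1)$ with $p\le2A'r$ for all $\lambda$. By (6.2), for $0<u\le p$ and excluded $m$,

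$$q_{m_\lambda}(u)\le\frac u{2A}+\rho,\qquad q_m(u)\ge\frac u{2A'}.$$

Since $\Phi$ is continuous and strictly increasing, the same conclusion follows. In every case one $\varepsilon$ serves for all $\lambda$.

*Step 3. A tie must occur.* Fix one of the criteria, with its parameter and $\varepsilon$ chosen as in Step 2.

The criterion is jointly continuous in $(\lambda,m)$. For $Z$ this holds because the conditional laws vary continuously in total variation. For $V$ it follows from Lemma 1, since $a(m)$ is the root of a strictly increasing function which depends continuously on $(\lambda,m)$. For (6.1) it follows from the continuity of the quantiles, since $\|X-m\|$ has a continuous distribution whose support is an interval.

Suppose the solution $m(\lambda)$ were unique for every $\lambda$. Projection onto $K_{\lambda,\varepsilon}$ does not worsen any of the criteria, so $m(\lambda)\in K_{\lambda,\varepsilon}$. Compactness and uniqueness then make $m(\lambda)$ continuous. By Step 2, its first coordinate is below $1/2$ at $\lambda=1/3$, above $1/2$ at $\lambda=2/3$, and never equal to $1/2$. This is impossible. ∎

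**Example.** Let $n\ge2$ and $0<\beta<n-1$, and let $f$ be proportional to $x_1^{-\beta}$ on the cube $(1,2)^n$. Then $f^{-1/\beta}$ is affine on the cube, but $f^{-1/(n-1)}$ is not convex. Every restriction of $f$ to a convex body has convex superlevel sets and a convex $(-1/\beta)$th power. By Theorem 14, for each of the problems considered, some such restriction has more than one solution at some value of $a$ or $\alpha$. Hence $n-1$ cannot be lowered in Theorems 9 and 10. Also, convexity of superlevel sets does not ensure uniqueness for the problems of [12] in any dimension $n\ge2$.

*Remark* 15. We leave open whether (1.3), with a strictness assumption to rule out flat densities, suffices for uniqueness in (6.1) when $\Phi$ is convex. The Gaussian form of the trimming function enters our proof through the cancellation of $x_1$ in (4.5), and we have no substitute for it when the trimming function is the indicator of a ball.
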